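\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Differentially Private Min-Max Optimization\\ Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning problems ask for an equilibrium of a smooth loss that is neither convex in the minimizing variable nor concave in the maximizing one. For convex--concave losses, and for nonconvex minimization, any fixed accuracy can be reached with a number of records that does not depend on the dimension $d$, and with about $\sqrt d/\epsilon$ records under $(\epsilon,\delta)$-differential privacy. We show that both facts fail for general min-max problems. The optimal first-order gap of a private mechanism on a dataset of $n$ records is $\Theta(\min\{1,d/(n(\epsilon+\delta))\})$, with no logarithmic factors, so the usual gain of approximate over pure privacy disappears. The upper bound is attained by a multiscale mechanism that scores candidates by a local norm of the gradient field. The lower bound holds for two-player zero-sum games on Euclidean balls, against all mechanisms. It also shows that, even without privacy and with unlimited computation, learning a first-order equilibrium to a small constant accuracy takes $\Theta(d)$ samples. The same rates hold for non-monotone variational inequalities and for fixed points.
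\end{abstract}

\section{Introduction}

Adversarial training, generative adversarial networks and learning under fairness constraints all fit a model by solving $\min_x\max_y F(x,y)$, where $F$ is an average of losses contributed by individuals. When the players are neural networks, $F$ is neither convex in $x$ nor concave in $y$. A saddle point need not exist, and the standard goal is a \emph{first-order equilibrium}, a point at which neither player can improve to first order. We ask how many records are needed to find such a point, with and without differential privacy.

The neighbouring problems are well understood. For convex--concave losses and monotone variational inequalities, the optimal private rate is $1/\sqrt n+\sqrt d/(n\epsilon)$ up to logarithms \citep{BG21,BGM23,BGM24}. For nonconvex minimization, stationary points can be learned from a dimension-free number of samples \citep{GL13}, and the cost of privacy is a power of $\sqrt d/(n\epsilon)$ \citep{BGM21,ABG23}. Private rates of this form are also known when the inner maximization is strongly concave; see \citet{XTD26}. Without such structure the optimal rate has, to our knowledge, remained open. The best lower bounds, $\sqrt d/(n\epsilon)$ up to logarithms under approximate privacy \citep{BST14} and $1/\sqrt n$ without privacy, come from linear losses. The best upper bounds are generic: the K-norm gradient mechanism \citep{RA19,SBRS22} gives $d/(n\epsilon)$ times a logarithm, and uniform convergence of gradients (see, e.g., \citealp{ZHZH24}) costs $\sqrt{d/n}$.

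Two kinds of hardness result come close to the question without answering it. Lower bounds for private selection \citep{SU17} show that \emph{global} nonconvex optimization costs order $d$ records, but they say nothing about first-order solutions. Computational lower bounds for min-max problems \citep{DSZ21,BC26} do not constrain a learner with unlimited time who sees each sampled loss in its entirety.

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\itemsep 0em
\item We prove that every $(\epsilon,\delta)$-private mechanism for smooth min-max problems on Euclidean balls has first-order gap $\Omega(\min\{1,d/(n(\epsilon+\delta))\})$. This improves the known bound by a factor of about $\sqrt d$, and it holds even when $\delta$ is a small constant.
\item We give a multiscale gradient-norm mechanism that matches this bound up to a universal constant. It needs no potential function and applies to every bounded Lipschitz vector field.
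\item We show that the non-private sample complexity at any small fixed accuracy is $\Theta(d)$. Min-max optimization is therefore statistically, and not only computationally, harder than minimization.
\end{enumerate}
For the empirical problem the rate is settled in all of $n$, $d$, $\epsilon$ and $\delta$. For the population problem it is settled when $n(\epsilon+\delta)^2\le d$. For larger $n$ our bounds on the sample size are both linear in $d$, but differ in their dependence on the accuracy.

\section{Background}\label{sec:background}

This section fixes notation and collects the standard facts that we use. \citet{FP03} cover variational inequalities and \citet{DR14} cover differential privacy. Throughout, $\|\cdot\|$ is the Euclidean norm and $B$ is the closed unit ball of $\R^d$.

\subsection{First-order equilibria}

Let $\cW\subset\R^D$ be compact and convex, with diameter at most $3$. For $w\in\cW$ and $v\in\R^D$, define the \emph{local norm}
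\[
\|v\|_w=\max_{w'\in\cW}\ip{v}{w-w'} .
\]
It is nonnegative and positively homogeneous in $v$, though not symmetric, and
\begin{equation}\label{eq:lip}
\big|\,\|v\|_w-\|v'\|_{w'}\big|\le 3\|v-v'\|+\|v'\|\,\|w-w'\| .
\end{equation}
The \emph{gap} of a vector field $V:\cW\to\R^D$ at $w$ is $\|V(w)\|_w$. Every continuous field has a point of gap zero, by Brouwer's theorem applied to the projection of $w-V(w)$ onto $\cW$.

In a min-max problem, $\cW=B\times B$ and $D=2d$, and the field of a loss $f(x,y)$ is $(\nabla_xf,-\nabla_yf)$. Its gap at $(x,y)$ is
\[
\max_{x'\in B}\ip{\nabla_xf(x,y)}{x-x'}+\max_{y'\in B}\ip{\nabla_yf(x,y)}{y'-y},
\]
the total first-order improvement available to the two players.

\subsection{Differential privacy}

Two datasets of size $n$ are adjacent if they differ in one record.

\begin{definition}
A mechanism $\cM$ is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if
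\[
\Pr[\cM(S)\in O]\le e^\epsilon\Pr[\cM(S')\in O]+\delta
\]
for all adjacent $S,S'$ and all measurable $O$. We write $\epsilon$-DP when $\delta=0$.
\end{definition}

The sensitivity of a statistic is its largest change, in Euclidean norm, between adjacent datasets. We need four facts.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\itemsep 0em
\item Let $q$ be a score of sensitivity $\Delta$ on a finite set $\mathcal R$. Sampling with probability proportional to $\exp(-\epsilon q/(2\Delta))$ is $\epsilon$-DP, and the expected score is at most $\min q+(2\Delta/\epsilon)\ln|\mathcal R|$ \citep{MT07}.
\item Adding noise $\zeta$ with density proportional to $\exp(-\epsilon\|\zeta\|/\Delta)$ to an $\R^D$-valued statistic of sensitivity $\Delta$ is $\epsilon$-DP, and $\E\|\zeta\|=D\Delta/\epsilon$ \citep{HT10}.
\item Privacy parameters add under adaptive composition. An $(\epsilon,\delta)$-DP mechanism is $(r\epsilon,re^{r\epsilon}\delta)$-DP with respect to changes of $r$ records.
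\item An $(\epsilon+\delta)$-DP mechanism is $(\epsilon,\delta)$-DP, and an $(\epsilon,\delta)$-DP mechanism is $(0,\epsilon+\delta)$-DP. Both statements follow from $1-e^{-t}\le t$.
\end{enumerate}
Every algorithm is $(0,1)$-DP, so this choice of parameters describes non-private learning.

\section{Differentially private equilibrium estimation theory}\label{sec:theory}

We identify a record with the vector field that it contributes, and use the following normalization.

\begin{assumption}\label{A1}
Each record is a $1$-Lipschitz field $v:\cW\to\R^D$ with $\|v(w)\|\le1$ for all $w$.
\end{assumption}

A loss on $B\times B$ is \emph{admissible} if its field satisfies Assumption~\ref{A1}. For a dataset $S=(v_1,\dots,v_n)$ and a distribution $P$ over records, put
\[
V_S=\frac1n\sum_{i=1}^nv_i,\quad V_P=\E_{v\sim P}\,v,\quad
\gap_S(w)=\|V_S(w)\|_w,\quad \gap_P(w)=\|V_P(w)\|_w .
\]

One record can move an equilibrium across the whole domain, but it changes $\gap_S(w)$ by at most $6/n$. Scoring a candidate by the size of the gradient is the principle of the K-norm gradient mechanism \citep{RA19}, which \citet{SBRS22} use with a norm that varies from point to point. A single draw from the density proportional to $\exp(-n\epsilon\gap_S(w)/12)$ is private, but its standard analysis loses a logarithmic factor. We avoid that loss by localizing. Once a noisy value of the field at the centre of a small cell is public, the rest of the field on that cell has small sensitivity.

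Let $r_j=3\cdot2^{-j}$ and $\epsilon_j=(3/4)^j\epsilon/8$, and fix $T\ge1$ with $r_T\le D/(n\epsilon)$. Start from $C_0=\cW$ and a fixed $w_0\in\cW$. Release $g_0=V_S(w_0)+\zeta_0$ by (P2), with sensitivity $2/n$ and parameter $\epsilon_0$. For $j=1,\dots,T$, define the surrogate field
\[
V_j(w)=g_{j-1}+V_S(w)-V_S(w_{j-1})
\]
and take the following steps.
\begin{enumerate}[leftmargin=*]
\itemsep 0em
\item Choose a maximal $r_j$-separated subset of $C_{j-1}$, by a rule that depends only on $C_{j-1}$. Each of its points $c$ is the centre of a cell $\{w\in C_{j-1}:\|w-c\|\le r_j\}$.
\item Select a cell $C_j$, with centre $w_j$, by (P1). Use the score $q_j(C)=\min_{w\in C}\|V_j(w)\|_w$, sensitivity $6r_{j-1}/n$ and parameter $\epsilon_j$.
\item Release $g_j=V_j(w_j)+\zeta_j$ by (P2), with sensitivity $2r_{j-1}/n$ and parameter $\epsilon_j$.
\end{enumerate}
The output is $w_T$.

\begin{theorem}\label{thm:upper}
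Under Assumption~\ref{A1}, this mechanism is $\epsilon$-DP, and for every dataset $S$,
\[
\E\gap_S(w_T)\le\frac{3200\,D}{n\epsilon}.
\]
If $S\sim P^n$, then $\E\gap_P(w_T)=O\big(\sqrt{D/n}+D/(n\epsilon)\big)$.
\end{theorem}

\begin{proof}
Fix everything released before level $j$. Every $w\in C_{j-1}$ is within $r_{j-1}$ of $w_{j-1}$, so $\|v(w)-v(w_{j-1})\|\le r_{j-1}$ for each record $v$. Hence $V_j(w)$ has sensitivity at most $2r_{j-1}/n$, and by \eqref{eq:lip} the score has sensitivity at most $6r_{j-1}/n$. The total privacy cost is $\epsilon_0+2\sum_{j\ge1}\epsilon_j\le\epsilon$.

The cells at level $j$ cover $C_{j-1}$, so their least score is $q_j(C_{j-1})$. Comparing volumes shows that there are at most $5^D$ of them. Write $e_j=q_j(C_j)-q_j(C_{j-1})$. By (P1) and (P2), for $j\ge1$,
\[
\E e_j\le\frac{20Dr_{j-1}}{n\epsilon_j},\qquad
\E\|\zeta_j\|=\frac{2Dr_{j-1}}{n\epsilon_j},\qquad\text{and}\qquad
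\E\|\zeta_0\|=\frac{16D}{n\epsilon}.
\]
The definitions give $V_1=V_S+\zeta_0$ and $V_{j+1}=V_j+\zeta_j$. Since $V_S$ has a point of gap zero, \eqref{eq:lip} yields $q_1(C_0)\le3\|\zeta_0\|$. It also yields $q_{j+1}(C_j)\le q_j(C_j)+3\|\zeta_j\|$. Therefore
\[
q_T(C_T)\le\sum_{j=1}^Te_j+3\sum_{j=0}^{T-1}\|\zeta_j\| .
\]
Passing from $V_T$ back to $V_S$ costs another $3\sum_{j<T}\|\zeta_j\|$, and $\gap_S$ is $4$-Lipschitz by \eqref{eq:lip}. Thus
\[
\gap_S(w_T)\le4r_T+\sum_{j=1}^Te_j+6\sum_{j=0}^{T-1}\|\zeta_j\| .
\]
As $\sum_{j\ge1}r_{j-1}/\epsilon_j=96/\epsilon$, the expectation is at most $(4+32\cdot96+96)D/(n\epsilon)$.

For the last claim, consider the functions $v\mapsto\ip{v(w)}{u}$ with $w\in\cW$ and $\|u\|\le1$. They are bounded by $1$, and for $t\le1$ they have a uniform $t$-cover of size $(C/t)^{2D}$. Symmetrization and Dudley's entropy bound \citep[Chapter~5]{Wai19} give $\E\sup_w\|V_S(w)-V_P(w)\|=O(\sqrt{D/n})$. Now apply \eqref{eq:lip}.
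\end{proof}

The lower bound rests on a family of losses indexed by graphs. Call the elements of $\{0,\dots,N\}$ \emph{labels}. A \emph{route} is the edge set of a directed path that starts at $0$ and visits every label exactly once. A \emph{fragment} is a subset of a route. The next lemma is proved in the Supplemental material.

\begin{lemma}\label{lem:family}
There are universal constants $\xi,c_0\in(0,1)$ and $s,d_0\ge1$ such that for every $d\ge d_0$ the following exist:
an integer $N\ge e^{c_0d}$;
compact convex sets $\cX_0,\cY_0\subset B$;
for each $w\in\cW_0=\cX_0\times\cY_0$, a set $A(w)$ of at most $s$ labels;
and for each fragment $E$, an admissible loss $f_E$ with field $V_E$.
They satisfy, for every $w\in\cW_0$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\itemsep 0em
\item If fragments $E,E'$ contain the same edges incident to $A(w)$, then $V_E(w)=V_{E'}(w)$.
\item If $E$ is a route whose last label is not in $A(w)$, then $\max_{w'\in\cW_0}\ip{V_E(w)}{w-w'}\ge\xi$.
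\end{enumerate}
\end{lemma}

Each record will hold a copy of one hidden route with a few edges erased. When there are few records, exponentially many edges are erased from all of them, and each such break looks exactly like the end of the route. A mechanism cannot identify the true end. It can reach a small gap only by stopping where unusually many of its records have an erasure, and a private mechanism cannot do that. This last step is a case of the principle that privacy prevents overfitting \citep{DFH15}.

\begin{theorem}\label{thm:core}
There are universal constants $c_1,c_2,\delta_1\in(0,1)$ and $d_1$ with the following property. Let $d\ge d_1$ and $1\le m\le c_1d$. For every $(1,\delta_1)$-DP mechanism $\cM$ on datasets of $m$ admissible losses, there is a dataset $S$ with $\E\gap_S(\cM(S))\ge c_2$.
\end{theorem}

\begin{proof}
Set
\[
\vartheta=\frac{\xi}{288s},\qquad \delta_1=\frac{\xi}{48},\qquad L=\frac{16}{\xi},\qquad c_1=\frac{c_0}{2\ln(1/\vartheta)} .
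\]
Draw a uniformly random route $E$. Obtain $E_1,\dots,E_m$ from $E$ by deleting each edge with probability $\vartheta$, independently over edges and copies. The $i$th record of $S$ is the loss
\[
\frac{1}{1+3L}\Big(f_{E_i}(x,y)+\tfrac L2\dist(x,\cX_0)^2-\tfrac L2\dist(y,\cY_0)^2\Big).
\]
Let $\bar w$ denote the projection of $w$ onto $\cW_0$. The field of this loss is $(V_{E_i}(w)+L(w-\bar w))/(1+3L)$. The map $w\mapsto w-\bar w$ is $1$-Lipschitz and bounded by $3$, so the loss is admissible. From now on $w=\cM(S)$ and $V=\frac1m\sum_iV_{E_i}$.

\emph{Reduction to $\cW_0$.} Let $t=\|w-\bar w\|$ and $w'\in\cW_0$. Then $\ip{w-\bar w}{w-w'}\ge t^2$ and $\ip{V(w)}{w-w'}\ge\ip{V(\bar w)}{\bar w-w'}-4t$. Since $Lt^2-4t\ge-4/L=-\xi/4$,
\begin{equation}\label{eq:penalty}
(1+3L)\gap_S(w)\ge\max_{w'\in\cW_0}\ip{V(\bar w)}{\bar w-w'}-\frac\xi4 .
\end{equation}

\emph{The last label is hidden.} Let $K$ be the number of edges of $E$ that lie in no $E_i$. It is binomial with mean $N\vartheta^m\ge\sqrt N$, so $\Pr[K<\sqrt N/2]\le4/\sqrt N$ by Chebyshev's inequality. The union of the $E_i$ splits the labels into $K+1$ directed paths, counting isolated labels as paths, and one of them starts at $0$.

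Every route containing this union gives the observed fragments the same likelihood, namely $\prod_i(1-\vartheta)^{|E_i|}\vartheta^{N-|E_i|}$. Given $E_1,\dots,E_m$, the other $K$ paths therefore occur in $E$ in uniformly random order. If $K\ge1$, the last label is uniform among their $K$ ends, and it is conditionally independent of $w$. For $d_1$ large enough,
\begin{equation}\label{eq:hidden}
\Pr[\text{the last label of $E$ lies in }A(\bar w)]\le\frac{4+2s}{\sqrt N}\le\frac14 .
\end{equation}

\emph{Few records have an erasure at the output.} Say that record $i$ is \emph{blind} at $w$ if some edge of $E\setminus E_i$ is incident to $A(\bar w)$. Suppose that record $i$ is replaced by the zero loss. Given $E$, the output is then independent of $E_i$. At most $2s$ edges of $E$ are incident to any $s$ labels, so record $i$ is blind at that output with probability at most $2s\vartheta$. Apply privacy for each fixed $(E,E_1,\dots,E_m)$ and average. Record $i$ is blind at the actual output with probability at most $2es\vartheta+\delta_1\le\xi/24$. Hence the fraction $\beta$ of blind records satisfies $\E\beta\le\xi/24$.

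By Lemma~\ref{lem:family}(i), $\|V(\bar w)-V_E(\bar w)\|\le2\beta$. By Lemma~\ref{lem:family}(ii) and \eqref{eq:hidden}, the maximum in \eqref{eq:penalty} has expectation at least $3\xi/4-6\E\beta\ge\xi/2$. So $\E\gap_S(w)\ge c_2:=\xi/(4+12L)$ on average over $S$, and hence for some $S$.
\end{proof}

We can now state the optimal rates. Define
\[
R_{\rm emp}=\inf_{\cM}\sup_{S}\E\gap_S(\cM(S)),\qquad
R_{\rm pop}=\inf_{\cM}\sup_{P}\E_{S\sim P^n}\gap_P(\cM(S)).
\]
Here $\cM$ ranges over $(\epsilon,\delta)$-DP mechanisms, $S$ over datasets of $n$ admissible losses on $B\times B$, and $P$ over distributions of such losses.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,\delta_0>0$ and $d_2$ such that the following hold for all $d\ge d_2$, $n\ge1$ and $\epsilon,\delta\in[0,1]$ with $\epsilon+\delta>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\delta\le\delta_0$, then
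\[
c\min\Big\{1,\frac{d}{n(\epsilon+\delta)}\Big\}\le R_{\rm emp}\le C\min\Big\{1,\frac{d}{n(\epsilon+\delta)}\Big\}.
\]
\item For every $\delta$,
\[
c\min\Big\{1,\frac{d}{n(\epsilon+\delta)}\Big\}\le R_{\rm pop}\le C\min\Big\{1,\sqrt{\frac dn}+\frac{d}{n(\epsilon+\delta)}\Big\}.
\]
\end{enumerate}
In particular, every algorithm, private or not, has expected population gap at least $c\min\{1,d/n\}$ for some $P$.
\end{theorem}

\begin{proof}
For the upper bounds, run the mechanism of Theorem~\ref{thm:upper} with parameter $\epsilon+\delta$, apply (P4), and note that no gap exceeds $3$. For the lower bounds, take $d_2=\max\{d_1,2/c_1\}$ and $\delta_0=\delta_1/3$, and let $\cM$ be $(\epsilon,\delta)$-DP.

(a) Let $m=\min\{n,\lfloor c_1d\rfloor\}$ and $r=\lfloor\min\{n/m,\,1/\epsilon,\,\delta_0/\delta\}\rfloor\ge1$. Given $m$ losses, repeat each one $r$ times, add $n-rm$ zero losses, and run $\cM$. By (P3), this is a $(1,\delta_1)$-DP mechanism on $m$ records. The padding multiplies the field, and hence the gap, by $rm/n$. Theorem~\ref{thm:core} gives $R_{\rm emp}\ge c_2rm/n$. If $m=n$, then $rm/n=1$. Otherwise $m\ge c_1d/2$ and
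\[
\frac{rm}{n}\ge\frac12\min\Big\{1,\frac{\delta_0m}{n(\epsilon+\delta)}\Big\}.
\]

(b) Let $m=\lfloor c_1d\rfloor$ and $t=\min\{1,\delta_1m/(n(\epsilon+\delta))\}$. Given a dataset $S'$ of $m$ losses, let $P$ return a uniformly chosen member of $S'$ with probability $t$, and the zero loss otherwise. Draw $n$ samples from $P$ and run $\cM$.

Couple the runs on adjacent datasets by drawing the same indices. On average $nt/m$ samples differ, and by (P4) each of them moves the output law by at most $\epsilon+\delta$ in total variation. The composite mechanism is therefore $(0,\delta_1)$-DP in $S'$. Since $\gap_P=t\gap_{S'}$, Theorem~\ref{thm:core} gives $R_{\rm pop}\ge c_2t$. The last statement is the case $(\epsilon,\delta)=(0,1)$.
\end{proof}

\begin{remark}
For $\delta=0$, a lower bound of order $d/(n\epsilon)$ already follows from packing linear losses \citep{BST14}. That argument cannot extend to the usual values of $\delta$, because Gaussian noise solves linear problems at rate $\sqrt{d\log(1/\delta)}/(n\epsilon)$. Theorem~\ref{thm:main}(a) shows that for general min-max problems, any $\delta\le\min\{\epsilon,\delta_0\}$ improves the error by at most a constant factor.
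\end{remark}

\section{Examples}\label{sec:examples}

We apply the results to two further problems and then compare them with minimization.

\subsection{Smooth games and variational inequalities}
In a game with any number of players and convex compact strategy sets, stack the gradient of each player's cost with respect to her own variables. The points of gap zero for this field are the first-order Nash equilibria. Theorem~\ref{thm:upper} applies whenever Assumption~\ref{A1} holds, with $D$ the total dimension, and it needs no monotonicity. Zero-sum games are a special case, so the bounds of Theorem~\ref{thm:main} also hold for general-sum games and for non-monotone variational inequalities.

\subsection{Fixed points}
Suppose that each record is a map $h:B\to B$ whose displacement $v(w)=w-h(w)$ satisfies Assumption~\ref{A1}. We seek an approximate fixed point of the average map, with error $\|V_S(w)\|$ or $\|V_P(w)\|$. The proof of Theorem~\ref{thm:upper} uses only \eqref{eq:lip} and the existence of a zero, so it holds with the Euclidean norm in place of the local norm.

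For the lower bound, take the map $\bar p$ of Section~\ref{ss:targets} with $k=d$, and put $V_E(w)=(w-\bar p(2w)/2)/C$ for a large universal constant $C$. This is the displacement of a map from $B$ to $B$. By Lemma~\ref{lem:targets}, it has properties (i) and (ii) of Lemma~\ref{lem:family} with $\cW_0=B$ and label sets $I(2w)$; for (ii), test with $w'=\bar p(2w)/2$. The proofs of Theorems~\ref{thm:core} and~\ref{thm:main} then apply with no penalty term, and $\|v\|\ge\|v\|_w/2$ on $B$. So the bounds of Theorem~\ref{thm:main} hold for fixed points as well.

\subsection{Minimization}
If the loss does not depend on $y$, our gap is the usual stationarity gap of constrained minimization. \citet{BGM21} make it smaller than any fixed $\alpha$ with $\widetilde O_\alpha(\sqrt d/\epsilon)$ records, and stochastic gradient methods do so non-privately with $O_\alpha(1)$ records. By Theorem~\ref{thm:main}(b), for small fixed $\alpha$ and $\delta\le\epsilon$, adding a maximizing player raises these numbers to $\Theta_\alpha(d/\epsilon)$ and $\Theta_\alpha(d)$. Intuitively, a bounded function cannot decrease at a constant rate along an exponentially long route, whereas a zero-sum game can keep its players moving for the whole length.

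\section{Conclusions and future work}\label{sec:conclusions}

We have determined the optimal private rate for first-order equilibria of smooth empirical min-max problems, up to universal constants. A purely private gradient-norm mechanism attains it. The same lower bound shows that a linear dependence on the dimension is unavoidable even without privacy.

The results are information-theoretic. The mechanism examines exponentially many cells, and the constants in the lower bound are far from practical. We also leave one quantitative question open: the non-private sample complexity at small accuracy $\alpha$ lies between order $d/\alpha$ and order $d/\alpha^2$, and we do not know its exact order. Finally, it would be useful to identify the weakest structural conditions on a game under which $\sqrt d/\epsilon$ records suffice again.

\appendix
\bigskip
\noindent{\Large Supplemental material}

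\section{Proof of Lemma \ref{lem:family}}

The proof has three steps. We first build a map whose approximate fixed points all lie at the end of a route. We then embed it in dimension $O(\log N)$ and describe it by a constant number of potentials. Finally we combine these potentials into one zero-sum game.

Encoding a path in a fixed-point problem is due to \citet{HPV89}, and placing its vertices at codewords is due to \citet{Rub16}. The last step uses a coupling term of the kind introduced by \citet{DSZ21}, together with the device of \citet{BC26} of taking many copies with staggered quadratic weights. They use that device at every gate of a large circuit. Here the number of uses must be independent of the dimension, and the second step achieves this.

\subsection{A map that follows the route}

Fix a route with $N\ge2$. In this subsection we name each label by its position on the route. Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. For real $t\in[0,N]$, let $e(t)$ interpolate linearly between consecutive basis vectors. Put $e(t)=e_0$ for $t<0$ and $e(t)=e_N$ for $t>N$.

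For $c\in\R^{N+1}$, define $Z(c)$ in two stages. First subtract from every entry the larger of $0$ and the third largest entry, and take positive parts. At most two nonzero entries remain. Second, if there are two and their positions are not consecutive, subtract the smaller from both. Then $0\le Z(c)\le c_+$ entrywise, $Z$ fixes every $e(t)$, and $Z(c)=r\,e(t)$ for some $r\ge0$ and $t\in[0,N]$. Set
\[
g(c)=\begin{cases}
(1-4r)\,e_0+4r\,e(t-1), & r\le1/4,\\
e\big(t+\min\{4r-2,\,1\}\big), & r\ge1/4 .
\end{cases}
\]
The two formulas agree at $r=1/4$. The value $g(c)$ is a probability vector. It is determined by $c$ and by the predecessors and successors of the labels $u$ with $c_u>0$.

\begin{lemma}\label{lem:map}
For all $c,c'$ we have $\|g(c)-g(c')\|_1\le128\|c-c'\|_\infty$. If $c_N\le0$, then $\|c-g(c)\|_\infty>1/400$.
\end{lemma}

\begin{proof}
After the first stage of $Z$, the vectors obtained from $c$ and $c'$ differ in at most four entries, each by at most $2\|c-c'\|_\infty$. So that stage is $8$-Lipschitz from $\ell_\infty$ to $\ell_1$.

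Let $z,z'$ be nonnegative with at most two nonzero entries each. The path from $z$ to $\min(z,z')$ to $z'$ has $\ell_1$-length $\|z-z'\|_1$, and each of its legs lies in a two-dimensional coordinate quadrant. It therefore suffices to check the remaining $\ell_1$-Lipschitz bounds on single quadrants. The second stage is $1$-Lipschitz on each quadrant, so
\begin{equation}\label{eq:Z}
\|Z(c)-Z(c')\|_1\le8\|c-c'\|_\infty .
\end{equation}
On the quadrant of points $ae_u+be_{u+1}$ we have $r=a+b$ and $t=u+b/r$. For $r\le1/4$ the formula for $g$ equals $(1-4r)e_0+4a\,e(u-1)+4b\,e_u$, which is $8$-Lipschitz. For $r\ge1/4$, both $t$ and $\min\{4r-2,1\}$ are $4$-Lipschitz and $e(\cdot)$ is $2$-Lipschitz, so the formula is $16$-Lipschitz. Together with \eqref{eq:Z}, this proves the first claim.

Now suppose that $c_N\le0$ and $\|c-g(c)\|_\infty\le\nu:=1/400$. Write $z=Z(c)=r\,e(t)$.

Suppose first that $r\ge1/4$. Then $Z$ fixes $g(c)$, so $\|z-g(c)\|_1\le8\nu$ by \eqref{eq:Z}. Hence $|r-1|\le8\nu$, so that $g(c)=e(t+1)$ and $\|e(t)-e(t+1)\|_1\le16\nu$. But $z_N=0$ forces $t\le N-1$, and then $\|e(t)-e(t+1)\|_1\ge1$. This is a contradiction.

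Suppose next that $r<1/4$. For every $u\ge1$, with $z_{N+1}=0$,
\[
z_u\le(c_u)_+\le g(c)_u+\nu=4z_{u+1}+\nu .
\]
Since $z$ is supported on two consecutive positions, its mass away from position $0$ is at most $\nu+5\nu$. Therefore $\|g(c)-e_0\|_\infty\le24\nu$ and $\|c-e_0\|_\infty\le25\nu$. By \eqref{eq:Z}, $\|z-e_0\|_1\le200\nu=1/2$. So $r\ge1/2$, again a contradiction.
\end{proof}

\subsection{Locally constant targets}\label{ss:targets}

Let $\gamma=10^{-6}$, $\mu=\gamma^2/18$ and $J=1+1/\mu$. For a large integer $k$, put $N+1=\lfloor e^{k\mu^2/4}\rfloor$. By Hoeffding's inequality and a union bound over random sign vectors, there are unit vectors $\phi_0,\dots,\phi_N\in\R^k$ with $|\ip{\phi_u}{\phi_v}|\le\mu$ for $u\ne v$. For $x\in\R^k$ with $\|x\|\le3$, define
\[
c_u(x)=\ip{\phi_u}{x},\qquad I(x)=\{u:c_u(x)\ge\gamma\}.
\]
If $|I(x)|=a$, then $a\gamma\le3\|\sum_{u\in I(x)}\phi_u\|\le3\sqrt{a+a^2\mu}$. It follows that $|I(x)|\le18/\gamma^2<J$.

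We round the numbers $c_u(x)$ on $J$ shifted grids. Let $\sigma=\gamma/(8J+8)$, and for $1\le j\le J$ let
\[
\Gamma_j=\{l\gamma+8j\sigma:l=1,2,\dots\}.
\]
Different grids are at distance at least $8\sigma$, and every grid point is at least $\gamma+8\sigma$. Let $Q_j(x)$ be the vector obtained by rounding each $c_u(x)_+$ down to $\Gamma_j\cup\{0\}$. It is supported on $I(x)$, and its $u$th entry lies in $[c_u(x)_+-2\gamma,\;c_u(x)_+]$.

Fix a fragment $E$. Call a label \emph{known} if $E$ contains an edge leaving it and, unless the label is $0$, an edge entering it. Define the \emph{target}
\[
p_j(x)=\sum_u g(Q_j(x))_u\,\phi_u
\]
if every label in the support of $Q_j(x)$ is known, and $p_j(x)=0$ otherwise. In the first case $g(Q_j(x))$ is the same for all routes containing $E$, so $p_j$ depends on $E$ alone. In both cases $\|p_j(x)\|\le1$.

Choose smooth functions $\chi_j,\psi_j:\R\to[0,1]$, with first two derivatives bounded in terms of $\sigma$, such that
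\[
\chi_j(t)=\begin{cases}0,&\dist(t,\Gamma_j)\le3\sigma,\\ 1,&\dist(t,\Gamma_j)\ge4\sigma,\end{cases}
\qquad
\psi_j(t)=\begin{cases}0,&\dist(t,\Gamma_j)\le\sigma,\\ 1,&\dist(t,\Gamma_j)\ge2\sigma.\end{cases}
\]
Define weights, potentials and an averaged target by
\[
\kappa_j(x)=\prod_u\chi_j(c_u(x)),\qquad
U_j(x)=\tfrac12\|x-p_j(x)\|^2\prod_u\psi_j(c_u(x)),\qquad
\bar p(x)=\frac{\sum_j\kappa_j(x)p_j(x)}{\sum_j\kappa_j(x)} .
\]

\begin{lemma}\label{lem:targets}
The following hold for $\|x\|<3$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\itemsep 0em
\item Some $j$ has $\kappa_j(x)=1$. If $\kappa_j(x)>0$, then $\nabla U_j(x)=x-p_j(x)$.
\item The maps $\kappa_j$, $U_j$ and $\bar p$ are smooth, and their derivatives of order at most two are bounded in operator norm by a universal constant. Near $x$, they depend on $E$ only through its edges incident to $I(x)$.
\item If $E$ is a route whose last label is not in $I(x)$, then every convex combination $p$ of $p_1(x),\dots,p_J(x)$ satisfies $\|x-p\|\ge\rho:=1/500$.
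\end{enumerate}
\end{lemma}

\begin{proof}
(a) A label outside $I(x)$ contributes the factor $1$ to every product, on a whole neighbourhood of $x$. A label in $I(x)$ has $\chi_j(c_u(x))<1$ for at most one $j$. Since $|I(x)|<J$, some $\kappa_j(x)$ equals $1$. If $\kappa_j(x)>0$, then every $c_u(x)$ is more than $3\sigma$ from $\Gamma_j$. So near $x$ the target $p_j$ is constant and $\prod_u\psi_j(c_u(\cdot))=1$.

(b) Near $x$, each product has fewer than $J$ nonconstant factors, and each $c_u$ is linear with norm one. If no $c_u(x)$ lies in $\Gamma_j$, then $p_j$ is constant near $x$. Otherwise both $\kappa_j$ and $U_j$ vanish near $x$. The denominator of $\bar p$ is at least $1$ by (a). The product and quotient rules now give the bounds. Finally, $Q_j(x')$ is supported on $I(x)$ for all $x'$ near $x$, which gives the last claim.

(c) Here every label in $I(x)$ is known. Let $q=Q_1(x)$. For every $u$ we have $|\ip{\phi_u}{p_1(x)}-g(q)_u|\le\mu$, and hence $|c_u(x)-g(q)_u|\le\|x-p_1(x)\|+\mu$. The same bound holds for $c_u(x)_+$, because $g(q)_u\ge0$. The entry of $q$ at the last label is zero, so Lemma~\ref{lem:map} gives
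\[
\tfrac1{400}<\|q-g(q)\|_\infty\le\|x-p_1(x)\|+3\gamma .
\]
Also $\|Q_j(x)-q\|_\infty\le2\gamma$, so Lemma~\ref{lem:map} gives $\|p_j(x)-p_1(x)\|\le256\gamma$. Thus $\|x-p\|\ge1/400-259\gamma\ge\rho$.
\end{proof}

\subsection{The zero-sum game}

Let $\eta\in(0,1/2]$ be a small universal constant, to be fixed at the end. In this subsection $C$ denotes constants that do not depend on $\eta$, $k$ or $E$. Put $\theta_l=l\eta^2$ for $0\le l\le\lceil5/\eta^2\rceil$. There are at most $7/\eta^2$ such thresholds.

The minimizing player controls a block $x$ and blocks $a_{jl}$. The maximizing player controls blocks $b_{jl}$. Each block ranges over the ball of radius $2$ in $\R^k$. With $W(a)=a-\bar p(a)$, the loss is
\[
F=\sum_{j,l}\Big[\big(U_j(x)-\theta_l\big)\|a_{jl}-b_{jl}\|^2+\eta\,\kappa_j(x)\ip{W(a_{jl})}{a_{jl}-b_{jl}}\Big].
\]
The coefficient of $\nabla U_j(x)$ in $\nabla_xF$ is $\lambda_j=\sum_l\|a_{jl}-b_{jl}\|^2$. We will see that near an equilibrium it acts as a switch: it is large when $\kappa_j(x)=1$ and bounded when $\kappa_j(x)=0$.

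\begin{lemma}\label{lem:game}
For sufficiently small $\eta$ the following holds. If $E$ is a route whose last label lies neither in $I(x)$ nor in any $I(a_{jl})$, then the gap of $F$ at $(x,a,b)$, taken over this product of balls, exceeds $\eta^4$.
\end{lemma}

\begin{proof}
Suppose that the gap is at most $\eta^4$. Then no single block can improve by more than $\eta^4$ to first order. Fix $j$ and $l$, drop them from the notation, and write $\Delta=U_j(x)-\theta_l$, $\kappa=\kappa_j(x)$ and $R=\|a-b\|\le4$. We have
\[
\nabla_aF=2\Delta(a-b)+\eta\kappa\big(W(a)+\nabla W(a)^{\top}(a-b)\big),\qquad
\nabla_bF=2\Delta(b-a)-\eta\kappa W(a),
\]
where $\nabla W$ is the Jacobian. Moving $a$ to $b$ gives $\ip{\nabla_aF}{a-b}\le\eta^4$, and moving $b$ to $a$ gives $\ip{\nabla_bF}{a-b}\le\eta^4$. Use the first inequality when $\Delta\ge0$ and the second when $\Delta<0$. In both cases,
\begin{equation}\label{eq:pair}
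2|\Delta|R^2\le C\eta\kappa R+\eta^4 .
\end{equation}

\emph{If $\kappa_j(x)=0$, then $\lambda_j\le36$.} At most two thresholds have $|\Delta|<\eta^2$, and each contributes at most $16$. By \eqref{eq:pair}, every other threshold contributes at most $\eta^2/2$.

\emph{For every $j$, $\sum_l\|a_{jl}-b_{jl}\|\le C\eta^{-3/2}$.} At most $2\eta^{-3/2}+1$ thresholds have $|\Delta|<\sqrt\eta$, and each contributes at most $4$. For every other threshold, \eqref{eq:pair} gives $R\le C\sqrt\eta$.

\emph{If $\kappa_j(x)=1$, then $\lambda_j\ge\rho^4/(200\eta)$.} Consider moving $b$ to $\bar p(a)$. We have $b-\bar p(a)=W(a)+(b-a)$ and $\|b-\bar p(a)\|\le3$. By Lemma~\ref{lem:targets}(c), $\rho\le\|W(a)\|\le3$. Hence
\[
\eta^4\ge\ip{\nabla_bF}{\bar p(a)-b}\ge-6|\Delta|R+\eta(\rho^2-3R).
\]
When $|\Delta|\le\eta$, this gives $R\ge(\rho^2-\eta^3)/9\ge\rho^2/10$ for small $\eta$. Since $0\le U_j(x)\le9/2$, at least $1/(2\eta)$ thresholds have $|\Delta|\le\eta$. The claim follows.

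We now examine the block $x$. Its gradient is
\[
\nabla_xF=\sum_j\lambda_j\nabla U_j(x)+\eta\sum_{j,l}\ip{W(a_{jl})}{a_{jl}-b_{jl}}\,\nabla\kappa_j(x).
\]
By the second claim, the last sum has norm at most $C\eta^{-1/2}$. By the first claim, the terms of the first sum with $\kappa_j(x)=0$ have total norm at most $C$. By Lemma~\ref{lem:targets}(a), the remaining terms add up to $\lambda(x-p)$, where
\[
\lambda=\sum_{j:\,\kappa_j(x)>0}\lambda_j\ge\frac{\rho^4}{200\eta}
\]
and $p$ is a convex combination of the targets $p_j(x)$. Consider moving $x$ to $p$. Lemma~\ref{lem:targets}(c) gives
\[
\eta^4\ge\ip{\nabla_xF}{x-p}\ge\frac{\rho^6}{200\eta}-\frac{C}{\sqrt\eta},
\]
which is false once $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Fix $\eta$ as in Lemma~\ref{lem:game}. The number $M$ of blocks of the minimizing player is then a universal constant, and the maximizing player has $M-1$ blocks. Take $k=\lfloor d/M\rfloor$, so that $N\ge e^{c_0d}$ for a universal $c_0$ and all large $d$. Place each player's product of balls in $\R^d$, with the unused coordinates equal to zero, and let $F$ ignore those coordinates.

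To define the loss everywhere, multiply $F$ by $\prod_z\omega(\|z\|^2)$. Here $z$ runs over the blocks, and $\omega$ is a fixed smooth function equal to $1$ on $[0,5]$ and to $0$ on $[8,\infty)$. This leaves $F$ unchanged near the product of balls. By Lemma~\ref{lem:targets}(b), the result is smooth on $\R^{2d}$, with gradient and Hessian bounded by a universal constant.

Shrink space by the factor $2\sqrt M$, so that the two products of balls become subsets $\cX_0,\cY_0$ of $B$. Divide the function by a universal constant $C'\ge1$ to obtain an admissible loss $f_E$. Shrinking space does not change the gap, and the division scales it by $1/C'$.

For $w\in\cW_0$, let $A(w)$ be the union of $I(x)$ and all the $I(a_{jl})$, evaluated at the unscaled blocks. It has at most $s=MJ$ elements. Property (i) follows from Lemma~\ref{lem:targets}(b). Property (ii) follows from Lemma~\ref{lem:game}, with $\xi=\eta^4/C'$.
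\end{proof}

\end{document}
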